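\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\SetKwInput{KwSet}{Set}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\wc}{\bar{\mathbb{E}}^{\mathrm{wc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-optimal online changepoint detection in high dimensions, from Gaussian tails to finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a change in the mean of a $p$-variate data stream can be detected under an average run length constraint. The noise may be any martingale difference sequence whose projections satisfy an Orlicz condition lying between sub-Gaussianity and bounded variance. For every such condition and every individual vector of mean change, we determine up to universal constants the smallest worst-case delay of an oracle that has unlimited memory and knows the vector apart from the order and signs of its coordinates. We give an online algorithm that matches this oracle. Its storage and its cost per observation are $O(p\log p\log\log p)$ when the norm of the change is known to within a factor of $\sqrt p$, and a logarithmic increase removes the need for that knowledge. For Gaussian data, this strengthens the adaptive theorem of Chen, Wang and Samworth and reduces its cost by a factor of almost $p$. For heavier tails, the optimal delay agrees with the Gaussian one for small changes and follows different laws for large ones.
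\end{abstract}

\section{Introduction}

Power grids, computer networks and geophysical arrays report many measurements at once. A fault may appear as a large shift in a few of them, a slight shift in most of them, or any mixture of the two, and the noise is seldom Gaussian or independent across sensors. A monitoring scheme should react promptly in all of these situations without storing the history of the stream.

Sequential changepoint detection goes back to \citet{Page} and \citet{Lorden}, and procedures for many parallel streams include those of \citet{Mei} and \citet{XS}. Our starting point is the work of \citet{CWS}. For independent Gaussian data, they gave an algorithm that adapts to the sparsity of the change and is \emph{online}, meaning that its storage and its cost per observation are bounded in terms of the dimension. Their delay bound depends on the vector of change through its `effective sparsity'. We ask what the best possible delay is for each vector, and how the answer depends on the noise.

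We observe
\[
X_n=\theta\mathbf 1_{\{n>z\}}+\varepsilon_n\in\R^p,\qquad n\in\mathbb N,
\]
where $z\in\mathbb N_0$ and $\theta\in\R^p$ are unknown, and write $\F_n:=\sigma(X_1,\ldots,X_n)$. A \emph{tail profile} is a concave function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$, $\omega'(0)=1$ and $\Psi:=e^{\omega}-1$ is convex. The law of a random vector $\varepsilon$ is \emph{admissible} if
\[
\E\varepsilon=0\quad\text{and}\quad \E\Psi(\ip u\varepsilon^2)\le1\ \text{ for all unit vectors }u.
\]
Let $\mathcal P_\omega$ be the class of noise processes for which the conditional law of each $\varepsilon_n$ given $\F_{n-1}$ is almost surely admissible. No independence or stationarity is assumed. The profiles
\[
\omega(x)=x,\qquad \omega(x)=\frac{(1+x)^\alpha-1}{\alpha}\ \ (0<\alpha<1),\qquad \omega(x)=k\log(1+x/k)\ \ (k\ge1)
\]
describe sub-Gaussian noise, sub-Weibull noise and noise with $2k$ moments. When $k=1$, the tail condition says only that the conditional covariance matrix is at most $I_p$.

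A procedure is a stopping time $N$ with values in $\mathbb N\cup\{\infty\}$. Its \emph{patience} is $\inf_{\mathcal P_\omega}\E_0(N)$, where the subscript $0$ means that $\theta=0$. Its \emph{worst-case response delay} is
\[
\wc_\theta(N):=\sup_{\mathcal P_\omega}\,\sup_{z\in\mathbb N_0}\,\esssup\,\E_{z,\theta}\{(N-z)\vee0\mid\F_z\}.
\]
Let $\mathcal O(\theta)$ be the set of vectors obtained from $\theta$ by permuting coordinates and changing signs. Given $\gamma\ge1$, our benchmark is
\[
\Opt_\omega(\theta):=\inf_N\max_{\theta'\in\mathcal O(\theta)}\wc_{\theta'}(N),
\]
where the infimum is over all procedures with patience at least $\gamma$. These procedures face no computational restriction and may be tuned to all $p$ magnitudes of $\theta$. A procedure is \emph{instance-optimal} if it matches this benchmark up to a universal constant, simultaneously over $\theta$. This is stronger than adaptive minimax rate optimality, which it implies over every set of alternatives invariant under signed permutations.

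Our main contribution is to determine $\Opt_\omega(\theta)$ and to attain it online. Let $t_1\ge\cdots\ge t_p$ be the magnitudes of the coordinates of $\theta\ne0$, and put $\vartheta_s^2:=\sum_{k\le s}t_k^2$ and $\vartheta:=\|\theta\|_2$. For $m\in\mathbb N$, define
\[
h_s(m):=\frac sp\bigl(e^{m\omega(\vartheta_s^2/s)}-1\bigr),\qquad
\kappa^2(m):=\max_{1\le s\le p}\vartheta_s^2\{1\wedge h_s(m)\},\qquad
L(m):=\log\Bigl(e+\frac\gamma m\Bigr),
\]
and
\begin{equation}\label{Eq:D}
D_\omega(\theta):=\min\bigl\{m\in\mathbb N: m\,\omega\bigl(\kappa^2(m)\bigr)\ge L(m)\bigr\}.
\end{equation}
We prove that
\[
\Opt_\omega(\theta)\asymp D_\omega(\theta)\wedge\gamma\qquad\text{for all }p,\ \theta\ne0,\ \gamma\text{ and }\omega,
\]
with universal constants. Informally, $\kappa^2(m)$ is the squared signal along the best direction that can be learnt from $m$ observations. Each further observation then supplies $\omega(\kappa^2(m))$ units of evidence, and $L(m)$ units are needed to raise an alarm. Section~\ref{Sec:Rates} shows that our results imply all the delay bounds in the adaptive theorem of \citet{CWS}.

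Several other works are close to ours. For Gaussian data, \citet{Chan} and \citet{GKX} obtain sharp asymptotics for sparse changes of a common magnitude. \citet{Moen} obtains near-optimal delays for independent light-tailed data, with storage that grows logarithmically in time. \citet{SN} allow heavy tails under a bound on $\E\|\varepsilon_n\|_2^2$, a quantity that may be of order $p$ here. \citet{LCWY} find nearly exact offline testing rates under heavy tails, and show that Gaussian rates persist for changes away from the ends of the sample. \citet{TCLY} study the online problem for independent observations with independent heavy-tailed coordinates. They determine the univariate delay up to logarithmic factors, and give a multivariate bound of order $\sqrt p/\vartheta^2$ up to such factors. \citet{Moen} and \citet{TCLY} control the probability of a false alarm and allow an unknown pre-change mean, and the latter also allow contamination; we do not treat those variants. As far as we know, earlier work contains neither an instance-optimality theorem for this problem nor the rate \eqref{Eq:D}. Benchmarks that know the truth up to relabelling are familiar in distribution estimation \citep{OS}.

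Section~\ref{Sec:Method} describes the algorithm and Section~\ref{Sec:Theory} states the results. They are proved in Section~\ref{Sec:Proofs}, using the lemmas in Section~\ref{Sec:Aux}.

\subsection{Notation}
Put $[p]:=\{1,\ldots,p\}$. Superscripts index coordinates, $e_j$ is the $j$th basis vector, and $v_S$ is $v$ with its coordinates outside $S$ set to zero. Let $\lceil x\rceil_2$ be the smallest element of $\{1,2,4,\ldots\}$ that is at least $x$, and let $\log_+x:=\log(x\vee1)$. The letters $c,C$ denote positive universal constants that may change between appearances, and $\KL$ is Kullback--Leibler divergence. We often use that $\omega$ is increasing and subadditive, and that for $x\ge0$ and $b\in[0,1]$,
\[
\log(1+x)\le\omega(x)\le x\le\Psi(x),\qquad \omega(bx)\ge b\,\omega(x),\qquad\Psi(bx)\le b\,\Psi(x).
\]
In particular, $\omega(x)\ge x/2$ on $[0,1]$, and admissible laws have covariance at most $I_p$.

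\section{An online changepoint procedure}\label{Sec:Method}

\subsection{Scores}
Let $\phi(y):=\log\{1+y+\Psi(y^2)\}$. For a block $B$ of consecutive times and a vector $v$ with $\|v\|_2\le1/2$, define the \emph{score}
\[
Z_B(v):=\sum_{n\in B}\bigl\{\phi(\ip v{X_n})-3\|v\|_2^2\bigr\},
\]
and let $\bar X_B$ be the average of the observations in $B$. If $v$ is chosen before $B$ begins, then $\E_0e^{Z_B(v)}\le1$. A poor choice of $v$ therefore cannot harm the patience, and it will be enough to choose well with constant probability.

The function $\phi$ extends the influence function of \citet{Catoni}, which \citet{WR} use sequentially; see \citet{SRR} for detectors built from such supermartingales. The use of past data to choose the alternative follows \citet{LP} and \citet{XMX}. Screening coordinates on a separate sample appears in \citet{LCWY}, and geometric families of windows in \citet{Lai95}.

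\subsection{The algorithm}
The inputs are $\omega$, $\gamma$ and a lower bound $\beta>0$ for $\vartheta$. Let $m_+:=\lceil10^4p/\beta^2\rceil_2$, and let $m_-\le m_+$ be a power of two, with default value $\lceil1/(p\beta^2)\rceil_2$. The block lengths and screening levels are
\[
\mathcal M:=\{m_-,2m_-,4m_-,\ldots,m_+\},\qquad \mathcal A:=\{0,1,2,4,\ldots,\lceil2\log(2p)\rceil_2\}.
\]
Set $T_{m,a}:=2L(m)+a+4$ and $\lambda_m(T):=\frac12\sqrt{(T/m)\wedge1}$. Let $\Pi$ be the projection onto the Euclidean ball of radius $1/2$ about the origin.

For each pair $(m,a)$, Algorithm~\ref{Alg} screens coordinates on one block, estimates a direction on the next and tests that direction on a third. It also keeps one cumulative statistic $R$, which gathers evidence across blocks of length $m_+$. This is what allows $\mathcal M$ to be independent of $\gamma$.

\begin{algorithm}[htbp]
\KwIn{$X_1,X_2,\ldots$, $\omega$, $\gamma$, $\beta$ and $m_-$}
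\KwSet{$S_{m,a}=\emptyset$ and $v_{m,a}=0$ for all $(m,a)\in\mathcal M\times\mathcal A$; $v_*=0$; $R=0$}
\For{$n=1,2,\ldots$ \textup{and each} $m\in\mathcal M$ \textup{dividing} $n$}{
 $B\leftarrow\{n-m+1,\ldots,n\}$\\
 \For{$a\in\mathcal A$}{
  raise an alarm if $Z_B(v_{m,a})\ge T_{m,a}$\\
  $\hat\theta\leftarrow(\bar X_B)_{S_{m,a}}$ and $v_{m,a}\leftarrow\lambda_m(T_{m,a})\,\hat\theta/\|\hat\theta\|_2$, with $0/0:=0$\\
  $S_{m,a}\leftarrow\{j\in[p]:Z_B(\lambda_m(a)e_j)\vee Z_B(-\lambda_m(a)e_j)\ge a\}$
 }
 \If{$m=m_+$}{
  $R\leftarrow\{R+Z_B(v_*)\}\vee0$, and raise an alarm if $R\ge T_{m_+,0}$\\
  $v_*\leftarrow\Pi(\bar X_B/100)$
 }
}
\KwOut{the time $N$ of the first alarm}
\caption{Screening, estimation and testing on dyadic blocks}\label{Alg}
\end{algorithm}

Since $Z_B(0)=0$, the level $a=0$ retains every coordinate. All scores and averages are running sums over the current block. Counting real numbers and scalar operations as in \citet{CWS}, the storage and the worst-case cost per observation are therefore $O(p|\mathcal M||\mathcal A|)$. With the default $m_-$, this is
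\[
O\bigl(p\log(ep)\log\log(16p)\bigr),
\]
whatever the values of $n$, $\gamma$ and $\beta$. The corresponding bound in \citet{CWS} is $O(p^2\log(ep))$.

\section{Theoretical analysis}\label{Sec:Theory}

Throughout, $p\in\mathbb N$, $\gamma\ge1$ and the tail profile $\omega$ are arbitrary.

\subsection{Patience and response delay}\label{Sec:Upper}

\begin{thm}\label{Thm:Null}
For every noise process in $\mathcal P_\omega$, the output $N$ of Algorithm~\ref{Alg} satisfies $\Pb_0(N\le n)\le n/(4\gamma)$ for all $n\in\mathbb N$. Both $N$ and $N\wedge\lceil2\gamma\rceil$ have patience at least $\gamma$.
\end{thm}

\begin{thm}\label{Thm:Delay}
There is a universal constant $C$ such that, whenever $\|\theta\|_2\ge\beta$, the output $N$ of Algorithm~\ref{Alg} satisfies
\[
\wc_\theta(N)\le C\{D_\omega(\theta)+m_-\}.
\]
\end{thm}

\subsection{Instance optimality}\label{Sec:Lower}

\begin{thm}\label{Thm:Lower}
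There is a universal constant $c>0$ such that, for every $\theta\ne0$,
\[
\Opt_\omega(\theta)\ge c\{D_\omega(\theta)\wedge\gamma\}.
\]
For $\omega(x)=x$, the same bound holds if the patience and the delay are both evaluated only under independent $\mathcal N_p(0,I_p)$ noise.
\end{thm}

\begin{cor}\label{Cor}
For every $\theta\neq0$, we have $\Opt_\omega(\theta)\asymp D_\omega(\theta)\wedge\gamma$. Moreover, the output $N$ of Algorithm~\ref{Alg} satisfies
\[
\wc_\theta(N\wedge\lceil2\gamma\rceil)\le C\,\Opt_\omega(\theta)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $m_-$ takes its default value and $\beta\le\|\theta\|_2\le\beta\sqrt p$;
\item[(b)] $m_-=1$, $\beta=\gamma^{-1/2}$ and $\theta\ne0$ is arbitrary.
\end{enumerate}
In case (b), the storage and the cost per observation are $O\bigl(p\log(ep\gamma)\log\log(16p)\bigr)$.
\end{cor}

The truncation at $\lceil2\gamma\rceil$ matters only for changes so faint that $D_\omega(\theta)>\gamma$. The Gaussian model is covered by halving the data. Indeed, $\mathcal N_p(0,I_p/4)$ is admissible for $\omega(x)=x$, and for that profile \eqref{Eq:D} gives $D_\omega(\theta/2)\le4D_\omega(\theta)$.

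\subsection{Explicit rates}\label{Sec:Rates}

Let $L_0:=\log(e+\gamma)$, $r_s:=\log(1+\sqrt{pL_0}/s)$ and
\[
\Gamma(\theta):=1+\min_{s\in[p]}\frac{L_0+sr_s}{\vartheta_s^2}.
\]
The numerator has the form of the Gaussian separation rate for $s$-sparse alternatives; compare \citet{Baraud}, \citet{CCT} and \citet{LGS}.

\begin{prop}\label{Prop:Rates}
Let $\theta\ne0$. If $\omega(x)=x$, then $D_\omega(\theta)\le2\Gamma(\theta)$. For every tail profile,
\[
\frac{\Gamma(\theta)}5\wedge\sqrt\gamma\le D_\omega(\theta)\le2\Gamma(\theta)+C\log(ep\gamma),
\]
and $D_\omega(\theta)\le4\Gamma(\theta)$ if $\vartheta\le1$.
\end{prop}

We can now compare with Theorems~5 and~6 of \citet{CWS}. Their effective sparsity $s=s(\theta)$ satisfies $\vartheta_s^2\ge\vartheta^2/\log_2(2p)$. For independent $\mathcal N_p(0,I_p)$ noise and patience $\gamma$, they bound the worst-case delay by
\[
C\Bigl\{\frac{s\log(ep\gamma)\log(ep)}{\beta^2}\vee1\Bigr\}.
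\]
When $s\ge2$ and $\beta\le\beta_0(s)\le1/2$, they also bound the average-case delay by
\[
C\Bigl\{\frac{\sqrt p\log(ep\gamma)}{\vartheta^2}\vee\frac{\sqrt s\log(ep/\beta)\log(ep)}{\beta^2}\Bigr\}.
\]
We have $sr_s\le L_0+s\log(1+p/s)$ and $pr_p\le\sqrt{pL_0}$. In the same model, Theorem~\ref{Thm:Delay} with the default $m_-$ therefore gives
\begin{equation}\label{Eq:Compare}
\wc_\theta(N)\le C\biggl[1+\frac{\{L_0+s\log(ep/s)\}\log(ep)}{\vartheta^2}\wedge\frac{L_0+\sqrt{pL_0}}{\vartheta^2}+\frac1{p\beta^2}\biggr].
\end{equation}
This implies both of their bounds, in the worst-case sense and without the condition $\beta\le\beta_0(s)$. For a flat dense change with $\vartheta\asymp\beta\le1$, the worst-case bound falls from $p\log(ep\gamma)\log(ep)/\vartheta^2$ to $(L_0+\sqrt{pL_0})/\vartheta^2$. If $\vartheta\le1$, then \eqref{Eq:Compare} holds for every tail profile.

For large changes, the tails matter. Suppose that $\theta$ has $s$ non-zero coordinates of equal magnitude. Since $y\mapsto e^{m\omega(y)}-1$ is convex, the maximum defining $\kappa^2(m)$ is attained at this $s$. It follows that $D_\omega(\theta)\wedge\gamma$ is also the minimax rate over $s$-sparse changes of norm at least $\vartheta$.

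For example, let $p\ge\gamma$ be a perfect square, let $\gamma$ be large and let $\vartheta^2=\sqrt p$. Then $\kappa^2(m)=\sqrt p\wedge(e^{m\omega(1)}-1)$ if $s=\sqrt p$, and $\kappa^2(m)\asymp\sqrt p\wedge m$ if $s=p$. Solving \eqref{Eq:D} gives the following orders for $\Opt_\omega(\theta)$, with constants depending on $\alpha$ or $k$.
\begin{center}
\begin{tabular}{c|ccc}
 & sub-Gaussian & sub-Weibull & $2k$ moments\\\hline
$s=\sqrt p$ & $\log L_0$ & $\log L_0$ & $L_0^{1/2}$\\
$s=p$ & $L_0^{1/2}$ & $L_0^{1/(1+\alpha)}$ & $L_0/\log L_0$
\end{tabular}
\end{center}
In every cell, the univariate rate $1+L_0/\omega(\vartheta^2)$ is bounded. Hence the optimal delay is not in general the sum of the Gaussian high-dimensional rate and the heavy-tailed univariate rate.

When $\kappa^2>1$, our lower bound uses null noise that is dependent over time. We do not know whether assuming independence over time would reduce the delay in that range. We have not optimised the numerical constants, and we make no claim about empirical performance.

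\section{Proofs of main results}\label{Sec:Proofs}

\subsection{Proofs from Section~\ref{Sec:Upper}}

In the analysis, we let the algorithm continue to run after an alarm.

\begin{proof}[Proof of Theorem~\ref{Thm:Null}]
By Lemma~\ref{Lem:Score}(a) and Markov's inequality, each test indexed by $(m,a)$ raises an alarm with probability at most $e^{-T_{m,a}}$. If $R$ reaches $T_{m_+,0}$, then so does the sum of the scores $Z_B(v_*)$ over some run of consecutive blocks. For a fixed first block, the exponential of this sum is a non-negative supermartingale started at $1$. It reaches $e^{T_{m_+,0}}$ with probability at most $e^{-T_{m_+,0}}$.

At most $n/m$ blocks of length $m$ end by time $n$, and $\sum_{a\in\mathcal A}e^{-a}\le2$. Summing over powers of two,
\[
\Pb_0(N\le n)\le\frac{3n}{e^4}\sum_m\frac1{m(e+\gamma/m)^2}\le\frac{3n}{e^4}\Bigl(\sum_{m\le\gamma}\frac m{\gamma^2}+\sum_{m>\gamma}\frac1{e^2m}\Bigr)\le\frac{9n}{e^4\gamma}\le\frac n{4\gamma}.
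\]
Thus $\E_0(N\wedge\lceil2\gamma\rceil)=\sum_{0\le n<2\gamma}\Pb_0(N>n)\ge\gamma$.
\end{proof}

The next two propositions treat the block tests and the cumulative statistic in turn. We write $D:=D_\omega(\theta)$.

\begin{prop}\label{Prop:Block}
If $m\in\mathcal M$ and $m\ge2^{30}D$, then $\wc_\theta(N)\le33m$.
\end{prop}

\begin{proof}
Let $s$ attain the maximum in $\kappa^2(D)$. Put $x:=D\omega(\vartheta_s^2/s)$, $y:=\vartheta_s^2h_s(D)$ and $L:=L(D)\ge1$. By \eqref{Eq:D}, $D\omega(\vartheta_s^2\wedge y)\ge L$. In particular, $Dy\ge1$, so $D\omega(ye^x)\ge\omega(Dye^x)\ge x$. Also $D\omega(\vartheta_s^2)\ge x$. Hence
\begin{equation}\label{Eq:Basic}
D\omega(\vartheta_s^2\wedge ye^x)\ge L\vee x\qquad\text{and}\qquad m\vartheta_s^2\ge2^{30}(1\vee sx).
\end{equation}
If $x\le1$, take $a=0$. Otherwise, take the smallest $a\in\mathcal A$ with $a\ge4x$, or $a=\max\mathcal A$ if there is none. In all three cases $a\le8x$, and
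\begin{equation}\label{Eq:Level}
\vartheta_s^2\Bigl(1\wedge\frac{m\vartheta_s^2e^{a/2}}p\Bigr)\ge\vartheta_s^2\wedge ye^x.
\end{equation}
To check \eqref{Eq:Level}, combine the second part of \eqref{Eq:Basic} with, respectively, $(e^x-1)e^x\le5x$, $e^{a/2}\ge e^{2x}$ and $e^{a/2}\ge p$.

Consider three consecutive post-change blocks of length $m$. In each step below, probabilities are conditional on the data preceding the block in question.

\emph{First block.} Let $S$ be the set selected at level $a$, and put $w:=\|\theta_S\|_2$. The set $\mathcal J:=\{j:(\theta^j)^2\ge\vartheta_s^2/(2s)\}$ satisfies $\|\theta_{\mathcal J}\|_2^2\ge\vartheta_s^2/2$. For $j\in\mathcal J$, we have $m\omega((\theta^j)^2)\ge2^{29}x\ge2^{14}a$. Thus $\Pb(j\in S)\ge3/4$, by Lemma~\ref{Lem:Score}(c) if $a\ge1$ and trivially if $a=0$. Markov's inequality for $\|\theta_{\mathcal J\setminus S}\|_2^2$ gives $\Pb(w^2\ge\vartheta_s^2/4)\ge1/2$.

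Call $j$ faint if $m(\theta^j)^2\le1/4$. For faint $j$, we have $m\lambda_m(a)|\theta^j|\le a/2$, so Lemma~\ref{Lem:Score}(a) gives $\Pb(j\in S)\le2e^{-a/2}$. With probability at least $3/4$, therefore, $S$ contains at most $8pe^{-a/2}$ faint coordinates. It always contains at most $4mw^2$ others. So, with probability at least $1/4$,
\begin{equation}\label{Eq:Screen}
w^2\ge\vartheta_s^2/4\qquad\text{and}\qquad|S|\le8pe^{-a/2}+4mw^2.
\end{equation}

\emph{Second block.} Assume \eqref{Eq:Screen}. By orthogonality of martingale differences, $\ip{\hat\theta}\theta$ has mean $w^2$ and variance at most $w^2/m\le w^4/16$. Moreover,
\[
\E\|\hat\theta\|_2^2\le w^2+|S|/m\le5w^2+8pe^{-a/2}/m.
\]
By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both that $\ip{\hat\theta}\theta\ge w^2/2$ and that $\|\hat\theta\|_2^2$ is at most four times this bound. Then $\rho:=\ip{\hat\theta}\theta/\|\hat\theta\|_2$ is positive, and
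\[
\rho^2\ge\frac{w^2}{160}\wedge\frac{mw^4e^{a/2}}{256p}\ge2^{-12}(\vartheta_s^2\wedge ye^x),
\]
by \eqref{Eq:Screen} and \eqref{Eq:Level}.

\emph{Third block.} On these events, \eqref{Eq:Basic} gives $m\omega(\rho^2)\ge2^{18}(L\vee x)$. Since $L(m)\le L$, we have $T_{m,a}\le14(L\vee x)$. By Lemma~\ref{Lem:Score}(c), an alarm is raised with probability at least $3/4$.

Thus each triple of post-change blocks produces an alarm with conditional probability at least $3/32$. The first complete post-change block begins by time $z+m$. Using disjoint triples gives $\wc_\theta(N)\le m+3m\cdot32/3$.
\end{proof}

\begin{prop}\label{Prop:Cum}
If $\vartheta\ge\beta$, then $\wc_\theta(N)\le C\{m_++L(m_+)/\omega(\vartheta^2)\}$.
\end{prop}

\begin{proof}
Write $m:=m_+$ and $k_0:=\lceil z/m\rceil$. For $k\ge k_0+2$, let $B$ be the $k$th block. The vector used on $B$ is $v=\Pi((\theta+\xi)/100)$, where $\xi$ is the average noise in block $k-1$. In this paragraph and the two cases below, expectations are conditional on $\F_{(k-2)m}$. Thus $\E\xi=0$ and $\E\|\xi\|_2^2\le p/m\le10^{-4}\vartheta^2$. We construct a number $\iota\ge\omega(\vartheta^2)$ and integrable, $\F_{km}$-measurable variables $U_k$ such that
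\begin{equation}\label{Eq:Drift}
U_k\le Z_B(v),\qquad U_k\le m\iota+1,\qquad\E U_k\ge m\iota/2000.
\end{equation}

\underline{Case 1: $\vartheta\le50$.} Take $\iota:=\vartheta^2$ and
\[
U_k:=m\{\phi_0(\ip v\theta)-4\|v\|_2^2\}+(\Lambda\wedge1),
\]
with $\phi_0$ and $\Lambda$ as in Lemma~\ref{Lem:Score}(b). The first two bounds in \eqref{Eq:Drift} follow from that lemma and from $\phi_0(y)\le2|y|$. Next, $\|v-\theta/100\|_2\le\|\xi\|_2/100$ and $\Lambda\wedge1\ge\Lambda-\Lambda^2/4$. The function $\phi_0$ is $2$-Lipschitz, and $\phi_0(y)\ge\log(1+y)\ge y/8$ on $[0,25]$. Hence
\[
\frac{\E U_k}m\ge\phi_0\Bigl(\frac{\vartheta^2}{100}\Bigr)-\frac{2\vartheta\,\E\|\xi\|_2}{100}-\frac92\E\|v\|_2^2\ge\frac{\vartheta^2}{100}\Bigl(\frac18-\frac2{100}-\frac5{100}\Bigr)\ge\frac{\vartheta^2}{2000}.
\]

\underline{Case 2: $\vartheta>50$.} Take $\iota:=\omega(\vartheta^2)$ and
\[
U_k:=\sum_{n\in B}\bigl\{\omega(\vartheta^2/16)\mathbf 1_{\{\ip v{X_n}\ge\vartheta/4\}}-2\bigr\}.
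\]
The first bound in \eqref{Eq:Drift} follows from \eqref{Eq:Phi} below, and the second is clear. With probability at least $0.99$, we have $\|\xi\|_2\le\vartheta/10$. In that case $\|v\|_2\ge0.45$ and $\ip v\theta\ge0.8\vartheta\|v\|_2\ge0.36\vartheta$. Chebyshev's inequality then gives $\Pb(\ip v{X_n}\ge\vartheta/4)\ge0.98$ for each $n\in B$. Since $\omega(\vartheta^2/16)>5$, we get $\E U_k\ge m\omega(\vartheta^2/16)/2\ge m\iota/32$.

Now let $K$ be the first $k$ for which $\sum_{i=k_0+2}^kU_i\ge T_{m,0}$. Then $N\le mK$. For $n\ge k_0+2$, put $K_n:=K\wedge n$. The event $\{k\le K_n+1\}$ belongs to $\F_{(k-2)m}$, so \eqref{Eq:Drift} gives
\[
\frac{m\iota}{2000}\,\E(K_n-k_0\mid\F_z)\le\E\Bigl(\sum_{k=k_0+2}^{K_n+1}U_k\Bigm|\F_z\Bigr)\le T_{m,0}+2(m\iota+1).
\]
Let $n\to\infty$ and use $mK-z\le m+m(K-k_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Delay}]
If $2^{30}D\le m_+$, apply Proposition~\ref{Prop:Block} with $m=\lceil2^{30}D\rceil_2\vee m_-$. Otherwise, apply Proposition~\ref{Prop:Cum}. Here $m_+\le CD$, and
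\[
L(m_+)\le L(D)+D/m_+\le2D\omega(\vartheta^2),
\]
by \eqref{Eq:D} and because $m_+\omega(\vartheta^2)\ge\omega(m_+\vartheta^2)\ge1$.
\end{proof}

\subsection{Proofs from Sections~\ref{Sec:Lower} and~\ref{Sec:Rates}}

The main step of the lower bound is to construct a null process that imitates a randomly relabelled change.

\begin{prop}\label{Prop:KL}
Let $m,M\in\mathbb N$ with $M\ge2^{17}m$. There are laws $Q$ and $P$ for $(X_1,\ldots,X_m)$ such that:
\begin{enumerate}
\item[(i)] $Q$ is a finite mixture of laws under which the $X_n-\theta'$ are independent with a common admissible distribution, for some $\theta'\in\mathcal O(\theta)$;
\item[(ii)] under $P$, the conditional law of each $X_n$ given its predecessors is admissible;
\item[(iii)] $\KL(Q\|P)\le Cm\,\omega(\kappa^2(M))$.
\end{enumerate}
If $\omega(x)=x$, then (iii) can also be achieved with independent $\mathcal N_p(0,I_p)$ noise in place of the noise in (i) and (ii).
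\end{prop}

\begin{proof}
Write $\kappa:=\kappa(M)$, and take $s_0$, $s_1$, $x_k$, $f_k$ and $F$ from Lemma~\ref{Lem:Split}. Let $\theta_{\mathrm K}:=(t_1,\ldots,t_{s_0},0,\ldots,0)^\top$, so that $\|\theta_{\mathrm K}\|_2^2\le2\kappa^2$.

For the final assertion, place a uniformly random signed permutation of $(t_k)_{k>s_0}$ in the last $p-s_0$ coordinates of $\theta_{\mathrm K}$. Lemma~\ref{Lem:Perm} with $\sigma=1$ gives $\KL(Q\|P)\le m\kappa^2+mF^2/p\le Cm\kappa^2$.

We turn to general $\omega$, with $A:=2^{15}$ and $\sigma:=1/16$. The norm $\|\cdot\|_\omega$ is defined before Lemma~\ref{Lem:Sum}.

\emph{Step 1: the alternative.} Let $\mathcal K:=\{k>s_0:t_k>1\}$. For $k\in\mathcal K$, put
\[
\eta_k:=e^{-A\omega(t_k^2)}\le1/2,\qquad n_k:=\lceil pf_k/(2F)\rceil.
\]
Since $\eta_k^{-m}\le e^{x_k/4}\le e^{x_k/2}-1$, we have
\begin{equation}\label{Eq:Xi}
\sum_{k\in\mathcal K}\frac{t_k^2}{n_k\eta_k^m}\le\sum_{k\in\mathcal K}\frac{f_k^2}{n_k}\le\frac{2F^2}p\le C\kappa^2.
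\end{equation}
If $\mathcal K\ne\emptyset$, then $\sum_kn_k\le p/2+s_1-s_0\le p-s_0$. We can therefore fix disjoint sets $\mathcal G_k\subseteq\{s_0+1,\ldots,p\}$ of sizes $n_k$.

Draw $J_k$ uniformly from $\mathcal G_k$, independently over $k\in\mathcal K$, and set $J:=(J_k)$ and $\theta_{\mathrm B}:=\sum_kt_ke_{J_k}$. Given $J$, let $\theta_{\mathrm S}$ place a uniformly random signed permutation of $(t_k)_{k>s_1}$ in the $p-s_1$ coordinates not yet used. Then $\theta':=\theta_{\mathrm K}+\theta_{\mathrm B}+\theta_{\mathrm S}\in\mathcal O(\theta)$.

Given $(J,\theta_{\mathrm S})$, generate the following independently for $n\in[m]$. Let $Y_n\sim\mathcal N_p(\theta_{\mathrm S},\sigma^2I_p)$. Let $\delta_n^j\sim\mathrm{Bern}(\eta_k)$ for $j\in\mathcal G_k\setminus\{J_k\}$, and let $\delta_n^{J_k}:=1$. Define a vector $V_n$ and a diagonal matrix $\Delta_n$ by
\[
V_n^j:=t_k\frac{\delta_n^j-\eta_k}{1-\eta_k},\qquad\Delta_n^{jj}:=\frac{1-\delta_n^j}{1-\eta_k}\in[0,2]\qquad(j\in\mathcal G_k),
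\]
with $V_n^j:=0$ and $\Delta_n^{jj}:=1$ for all other $j$. Let $Q$ be the law of
\[
X_n:=V_n+\Delta_n(\theta_{\mathrm K}+Y_n)=\theta_{\mathrm K}+V_n+\Delta_nY_n,\qquad n\in[m].
\]
Thus coordinate $J_k$ always shows the value $t_k$, and every other coordinate in $\mathcal G_k$ shows that same value with probability $\eta_k$.

To verify (i), condition on $(J,\theta_{\mathrm S})$ and fix a unit vector $u$. For $j\in\mathcal G_k\setminus\{J_k\}$, the inequality $\eta_k\Psi(At_k^2)\le1$ gives $\|t_k\delta_n^j\|_\omega\le A^{-1/2}$, so $\|V_n^j\|_\omega\le4A^{-1/2}$. By Lemma~\ref{Lem:Sum},
\begin{equation}\label{Eq:V}
\|\ip u{V_n-\theta_{\mathrm B}}\|_\omega\le36A^{-1/2}.
\end{equation}
The noise $X_n-\theta'$ is the sum of two centred vectors. The first has coordinates $(1-\theta_{\mathrm S}^j/t_k)V_n^j$ for $j\in\mathcal G_k\setminus\{J_k\}$ and is zero elsewhere. As $|\theta_{\mathrm S}^j|\le t_k$, its projection on $u$ has norm at most $72A^{-1/2}<1/2$. The second is $\Delta_n(Y_n-\theta_{\mathrm S})$. Its projection is conditionally Gaussian with variance at most $4\sigma^2$, and so has norm at most $4\sigma=1/4$. This proves (i).

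For $k>s_1$, we have $t_k\le1$ and hence $mt_k^2/\sigma^2\le x_k/2$. Lemma~\ref{Lem:Perm} therefore gives
\begin{equation}\label{Eq:KLY}
\KL\bigl(\mathrm{Law}(Y_1,\ldots,Y_m\mid J)\,\big\|\,\mathcal N_p(0,\sigma^2I_p)^{\otimes m}\bigr)\le\frac{mF^2}{\sigma^2p}\le Cm\kappa^2.
\end{equation}
Let $\mathcal C_{k,n}:=\{j\in\mathcal G_k:\delta_1^j=\cdots=\delta_n^j=1\}$, so that $|\mathcal C_{k,n}|\sim1+\mathrm{Bin}(n_k-1,\eta_k^n)$.

\emph{Step 2: the null when $\kappa\le1$.} Define $P$ by the same formula for $X_n$, but with all $\delta_n^j\sim\mathrm{Bern}(\eta_k)$ for $j\in\mathcal G_k$, and with $\theta_{\mathrm K}+Y_n$ replaced by independent $\mathcal N_p(0,\sigma^2I_p)$ vectors. The argument for (i) also proves (ii).

The likelihood ratio of the Bernoulli variables in $\mathcal G_k$ is $|\mathcal C_{k,m}|/(n_k\eta_k^m)$. By Jensen's inequality, their divergence is at most $\log\{1+1/(n_k\eta_k^m)\}$. Data processing, the chain rule and convexity now yield
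\[
\KL(Q\|P)\le\sum_{k\in\mathcal K}\frac1{n_k\eta_k^m}+\frac{m\|\theta_{\mathrm K}\|_2^2}{2\sigma^2}+Cm\kappa^2\le Cm\,\omega(\kappa^2),
\]
where we used \eqref{Eq:Xi}, \eqref{Eq:KLY} and $\kappa^2\le2\omega(\kappa^2)$.

\emph{Step 3: the null when $\kappa>1$.} We will apply Lemma~\ref{Lem:Temper}. Fix $n\in[m]$ and a unit vector $u$. Write $\mathcal C_k:=\mathcal C_{k,n-1}$, and let $\mathcal H$ be the $\sigma$-algebra generated by $(\delta_i,X_i)_{i<n}$.

We claim that, given $\mathcal H$, the vector $J$ is uniform on $\prod_k\mathcal C_k$. The probability of the array $(\delta_i)_{i<n}$ is the same for all $J$ in this product, and is zero for other $J$. Given the array, $(X_i)_{i<n}$ depends only on the $Y_i^j$ with $j\notin\bigcup_k\mathcal C_k$. By the symmetry of $\theta_{\mathrm S}$, the joint law of these variables is also the same for all $J$ in the product. This proves the claim.

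Call $k\in\mathcal K$ hidden if $\eta_k|\mathcal C_k|\ge1$, and define
\[
b_n:=\sum_{k\text{ hidden}}\frac{t_k}{|\mathcal C_k|}\sum_{j\in\mathcal C_k}e_j+\sum_{k\text{ not hidden}}t_ke_{J_k}.
\]
Then $\|b_n\|_2^2\le\sum_kt_k^2/(\eta_k|\mathcal C_k|)$. The binomial law gives $\E|\mathcal C_k|^{-1}\le1/(n_k\eta_k^{n-1})$, so by \eqref{Eq:Xi},
\begin{equation}\label{Eq:b}
\E\|\theta_{\mathrm K}+b_n\|_2^2\le C\kappa^2.
\end{equation}
For hidden $k$ with $a_k:=\|u_{\mathcal G_k}\|_2>0$, convexity of $\Psi$ gives
\[
\E\bigl\{\Psi\bigl(At_k^2(u^{J_k})^2/a_k^2\bigr)\bigm|\mathcal H\bigr\}\le\Psi(At_k^2)/|\mathcal C_k|\le1.
\]
After centring, Lemma~\ref{Lem:Sum} shows that $\|\ip u{\theta_{\mathrm B}-b_n}\|_\omega\le18A^{-1/2}$ conditionally on $\mathcal H$. Together with \eqref{Eq:V}, this shows that $\xi:=\ip u{V_n-b_n}$ has conditional norm at most $54A^{-1/2}<1/3$. Hence
\begin{equation}\label{Eq:xi}
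\E\bigl(e^{\omega(9\xi^2)}\bigm|\mathcal H\bigr)\le2.
\end{equation}

Next, let $\mathcal H'\supseteq\mathcal H$ be generated by $J$, all the Bernoulli variables and $(Y_i)_{i<n}$. Let $q_n$ be the density of the conditional law of $Y_n$ given $\mathcal H'$ with respect to $\mathcal N_p(0,\sigma^2I_p)$, evaluated at $Y_n$. Put $\zeta:=\ip{\Delta_nu}{Y_n}$. If $9\zeta^2\le\log_+q_n$, then $\omega(9\zeta^2)\le\omega(\log_+q_n)$. Otherwise $q_n\le e^{9\zeta^2}$. Changing measure on the latter event gives, with $g\sim\mathcal N(0,4\sigma^2)$,
\begin{equation}\label{Eq:zeta}
\E\bigl(e^{\omega(9\zeta^2)-\omega(\log_+q_n)}\bigm|\mathcal H'\bigr)\le1+\E e^{18g^2}\le3.
\end{equation}

Since $\ip u{X_n}=\ip u{\theta_{\mathrm K}+b_n}+\xi+\zeta$, we have
\[
e^{\omega(\ip u{X_n}^2)}\le e^{\omega(9\|\theta_{\mathrm K}+b_n\|_2^2)}+e^{\omega(9\xi^2)}+e^{\omega(9\zeta^2)}.
\]
By \eqref{Eq:xi} and \eqref{Eq:zeta}, the hypothesis of Lemma~\ref{Lem:Temper} holds with
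\[
W_n:=\log24+\omega(9\|\theta_{\mathrm K}+b_n\|_2^2)+\omega(\log_+q_n),
\]
which does not depend on $u$. Now $\E\log_+q_n\le1+\E\log q_n$, because $y\log(1/y)\le1$. Given $J$, the $Y_i$ are independent of the Bernoulli variables, so the chain rule and \eqref{Eq:KLY} give $\sum_n\E\log q_n\le Cm\kappa^2$. By \eqref{Eq:b} and Jensen's inequality,
\[
\sum_{n=1}^m\E W_n\le m\bigl\{\log24+\omega(C\kappa^2)+\omega(1+C\kappa^2)\bigr\}\le Cm\,\omega(\kappa^2),
\]
where the last step uses $\kappa>1$. Lemma~\ref{Lem:Temper} now supplies $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
We use the blocking argument of \citet{Lai98}. Let $N$ have patience at least $\gamma$. Put $M:=(D-1)\wedge\lfloor\gamma\rfloor$ and $m:=\lfloor c_0M\rfloor$, where $c_0\le2^{-17}$ is a small universal constant. If $m=0$, then $D\wedge\gamma\le1+1/c_0$, and the result follows from $N\ge1$ on taking $z=0$.

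Otherwise, take $Q$ and $P$ from Proposition~\ref{Prop:KL}. As $M<D$, we have $\KL(Q\|P)\le Cc_0L(M)$. Let $\Pb_0$ be the null law that concatenates independent copies of $P$. It belongs to $\mathcal P_\omega$. There is a $z\in\{0,m,2m,\ldots\}$ such that
\[
\Pb_0(N>z)>0\qquad\text{and}\qquad\Pb_0(N\le z+m\mid N>z)\le m/\gamma,
\]
since otherwise $\E_0(N)<m\sum_{k\ge0}(1-m/\gamma)^k=\gamma$.

Draw $X_1,\ldots,X_z$ from $\Pb_0(\,\cdot\mid N>z)$, and follow them by an independent block from $Q$ or from $P$. Call the resulting laws $\tilde Q$ and $\tilde P$, and let $E:=\{N\le z+m\}$. Apply the entropy inequality $\E_{\tilde Q}f\le\KL(\tilde Q\|\tilde P)+\log\E_{\tilde P}e^f$ to $f=L(M)\mathbf 1_E$. Since $L(M)\ge1$ and $M\le\gamma$,
\[
\tilde Q(E)\le Cc_0+(e+\gamma/M)\,m/\gamma\le(C+e+1)c_0\le1/2
\]
when $c_0$ is small enough. Hence some component of the mixture $Q$ gives $E$ probability at most $1/2$. Use the noise of $\Pb_0$ up to time $z$, and independent copies of that component's noise afterwards. This process is in $\mathcal P_\omega$, and for the corresponding $\theta'\in\mathcal O(\theta)$,
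\[
\wc_{\theta'}(N)\ge\E_{z,\theta'}(N-z\mid N>z)\ge m/2\ge c_0(D\wedge\gamma)/8.
\]
The Gaussian assertion follows in the same way from the last sentence of Proposition~\ref{Prop:KL}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
By \eqref{Eq:D}, $D\ge1\vee\vartheta^{-2}$. In case (a), it follows that $m_-\le1+2/(p\beta^2)\le3D$. In case (b), either $\vartheta\ge\beta$ or $D\ge\gamma$. In both cases, Theorem~\ref{Thm:Delay} and the truncation give $\wc_\theta(N\wedge\lceil2\gamma\rceil)\le C(D\wedge\gamma)$. As $D_\omega$ is constant on $\mathcal O(\theta)$, Theorems~\ref{Thm:Null} and~\ref{Thm:Lower} give the delay claims. In case (b), $|\mathcal M|\le C\log(ep\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Rates}]
Note that $pL_0/s^2=(e^{r_s}-1)^2$. Let $s$ attain the minimum in $\Gamma(\theta)$, and suppose that $m\vartheta_s^2\ge2L_0$ and $m\omega(\vartheta_s^2/s)\ge2r_s$. Then
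\[
m\vartheta_s^2h_s(m)\ge\frac{2s^2}p\,r_s(e^{2r_s}-1)\ge\frac{2s^2}p\,r_se^{r_s}(e^{r_s}-1)\ge2L_0,
\]
so $\kappa^2(m)\ge2L_0/m$. If $\omega(x)=x$, or if also $m\ge2L_0$, it follows that $m\omega(\kappa^2(m))\ge L_0\ge L(m)$. This gives $D\le2\Gamma(\theta)$ when $\omega(x)=x$. In general, $1/\omega(y)\le1+1/y$, so $D\le2\Gamma(\theta)+2(L_0+r_s)$. The sum $L_0+r_s$ is at most $C\log(ep\gamma)$, and it is at most $\Gamma(\theta)$ if $\vartheta\le1$.

For the lower bound, suppose that $D\le\sqrt\gamma$, so that $2D\kappa^2(D)\ge2L(D)\ge L_0$. Let $s$ now attain the maximum in $\kappa^2(D)$, and put $x:=2D\vartheta_s^2/s$. Then $sx\ge L_0$ and $(e^x-1)^2\ge x(e^x-1)\ge pL_0/s^2$, so $x\ge r_s$. Thus $\Gamma(\theta)\le1+4D\le5D$.
\end{proof}

\section{Auxiliary results}\label{Sec:Aux}

Let $\phi_0(y):=\log(1+y+y^2)$. Then
\begin{equation}\label{Eq:Phi}
\phi\ge\phi_0>-1/3,\qquad\text{and}\qquad\phi(y)\ge\omega(y^2)\ \text{ for }y\ge0.
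\end{equation}
With $g:=1+y+y^2$, we have $(\phi_0')^2=(4g-3)/g^2\le4/3$ and $\phi_0''=(3-2g)/g^2\ge-1/3$.

\begin{lemma}\label{Lem:Score}
Let $B=\{n_0+1,\ldots,n_0+m\}$, and suppose that $X_n=\mu+\varepsilon_n$ on $B$, with $\mu$ fixed and noise in $\mathcal P_\omega$. Let $v=\lambda u$, where the unit vector $u$ and $\lambda\in[0,1/2]$ are $\F_{n_0}$-measurable, and put $\rho:=\ip u\mu$. The following hold conditionally on $\F_{n_0}$.
\begin{enumerate}
\item[(a)] If $|\rho|\le1/2$, then $\E e^{Z_B(v)}\le e^{m\lambda|\rho|}$.
\item[(b)] $Z_B(v)\ge m\{\phi_0(\lambda\rho)-4\lambda^2\}+\Lambda$, where $\Lambda$ is $\F_{n_0+m}$-measurable, $\E\Lambda=0$ and $\E\Lambda^2\le2m\lambda^2$.
\item[(c)] If $T\ge1$, $\lambda=\lambda_m(T)$, $\rho>0$ and $m\omega(\rho^2)\ge2^{14}T$, then $\Pb(Z_B(v)\ge T)\ge3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $4\lambda^2\le1$, convexity gives $\Psi(\ip v{X_n}^2)\le2\lambda^2\Psi(\rho^2)+2\lambda^2\Psi(\ip u{\varepsilon_n}^2)$. Also $\Psi(1/4)<1/2$. Hence
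\[
\E\bigl(e^{\phi(\ip v{X_n})}\bigm|\F_{n-1}\bigr)\le1+\lambda\rho+3\lambda^2\le e^{\lambda|\rho|+3\lambda^2},
\]
and we iterate over $n\in B$.

(b) Let $\Lambda$ be the sum over $B$ of the variables $\phi_0(\ip v{X_n})$, each centred conditionally on $\F_{n-1}$. By the bounds on $\phi_0''$ and $\phi_0'$, each conditional mean is at least $\phi_0(\lambda\rho)-\lambda^2/6$, and each conditional variance is at most $4\lambda^2/3$.

(c) Suppose first that $T\le m$. Then $4m\lambda^2=T$ and $\lambda\rho\ge64T/m$, so
\[
m\phi_0(\lambda\rho)\ge m\log(1+64T/m)\ge T\log65>4T.
\]
By (b), $\Pb(Z_B(v)<T)\le\Pb(\Lambda<-2T)\le1/8$.

If $T>m$, then $\lambda=1/2$ and $\rho^2\ge2^{14}$. By Chebyshev's inequality, $\Pb(\ip v{X_n}<\rho/4)\le2^{-12}$ for each $n\in B$. So, with probability at least $1-2^{-11}$, we have $\ip v{X_n}\ge\rho/4$ for at least half of the $n\in B$. In that case \eqref{Eq:Phi} gives $Z_B(v)\ge m\omega(\rho^2)/32-2m\ge T$.
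\end{proof}

\begin{lemma}\label{Lem:Split}
Let $M\ge2$, $\kappa:=\kappa(M)$, $x_k:=M\omega(t_k^2)$ and $f_k:=t_k(e^{x_k/2}-1)^{1/2}$. There is an $s_0\in\{0,\ldots,p\}$ such that
\[
\vartheta_{s_0}^2\le2\kappa^2\qquad\text{and}\qquad F:=\sum_{k>s_0}f_k\le C\kappa\sqrt p,
\]
and such that $s_1:=s_0\vee|\{k:t_k>1\}|$ is at most $p/2$ unless $s_0=p$.
\end{lemma}

\begin{proof}
Let $s_*$ be the largest $s$ with $h_s(M)\ge1$, or $0$ if there is none. Then $\vartheta_{s_*}^2\le\kappa^2$. If $s_*\ge p/2$, then $\vartheta^2\le2\kappa^2$, and we take $s_0=p$. Otherwise take $s_0=s_*$. For $k>s_0$, we have $h_k(M)<1$ and $\vartheta_k^2\ge kt_k^2$, so
\begin{equation}\label{Eq:Weak}
k(e^{x_k}-1)<p\qquad\text{and}\qquad kt_k(e^{x_k}-1)^{1/2}\le\kappa\sqrt p.
\end{equation}
If also $t_k>1$, then $e^{x_k}\ge4$ and $k<p/3$. This proves the claim about $s_1$.

Since $h_p(M)<1$, we have $\vartheta^2\le p$ and hence $\kappa^2\ge\vartheta^2h_p(M)\ge M\vartheta^4/(2p)$. If $x_k\le1$, then $f_k\le\sqrt M\,t_k^2$. These indices therefore contribute at most $\sqrt M\vartheta^2\le\kappa\sqrt{2p}$ to $F$.

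For $i\in\mathbb N$, consider the indices $k>s_0$ with $i<x_k\le i+1$, if there are any, and let $l$ be the largest. For each of them, convexity of $\Psi$ gives
\[
\frac{t_k^2}{t_l^2}\le\frac{\Psi(t_k^2)}{\Psi(t_l^2)}=\frac{e^{x_k/M}-1}{e^{x_l/M}-1}\le\frac{x_k}{x_l}e^{(x_k-x_l)/M}\le2e.
\]
By \eqref{Eq:Weak}, their contribution to $F$ is at most
\[
\sqrt{2e}\,lt_le^{(i+1)/4}\le\sqrt{2e}\,\kappa\sqrt p\,e^{(i+1)/4}(e^i-1)^{-1/2}.
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{Lem:Perm}
Let $\mu$ be a uniformly random signed permutation of $(y_1,\ldots,y_d)\in[0,\infty)^d$. Given $\mu$, let $Y_1,\ldots,Y_m$ be independent $\mathcal N_d(\mu,\sigma^2I_d)$ vectors. With $\tau:=m/\sigma^2$,
\[
\KL\bigl(\mathrm{Law}(Y_1,\ldots,Y_m)\,\big\|\,\mathcal N_d(0,\sigma^2I_d)^{\otimes m}\bigr)\le\frac\tau{2d}\Bigl\{\sum_{k=1}^dy_k(e^{\tau y_k^2}-1)^{1/2}\Bigr\}^2.
\]
\end{lemma}

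\begin{proof}
The divergence is at most the logarithm of the second moment of the likelihood ratio under the reference law. If $\mu'$ is an independent copy of $\mu$ and $\pi$ is a uniform permutation of $[d]$, that moment equals
\[
\E e^{\tau\ip\mu{\mu'}}=\E\prod_k\cosh(\tau y_ky_{\pi(k)}).
\]
Permutation distributions are negatively associated \citep{JP}. In particular, $\E\prod_kg_k(y_{\pi(k)})\le\prod_k\E g_k(y_{\pi(k)})$ for non-negative, non-decreasing functions $g_k$. So the divergence is at most $d^{-1}\sum_{k,l}\{\cosh(\tau y_ky_l)-1\}$. By the Cauchy--Schwarz inequality applied to the power series,
\[
\cosh(\tau y_ky_l)-1\le\{\cosh(\tau y_k^2)-1\}^{1/2}\{\cosh(\tau y_l^2)-1\}^{1/2}.
\]
Finally, $\cosh x-1=(e^x-1)(1-e^{-x})/2\le x(e^x-1)/2$ for $x\ge0$.
\end{proof}

For a real random variable $\xi$, let $\|\xi\|_\omega:=\inf\{b>0:\E\Psi(\xi^2/b^2)\le1\}$. This is a norm, because $y\mapsto\Psi(y^2)$ is convex. By Jensen's inequality, $\|\xi-\E\xi\|_\omega\le2\|\xi\|_\omega$. The next proof uses the truncation method of \citet{FN}; we need the constant not to depend on $\omega$.

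\begin{lemma}\label{Lem:Sum}
If $\xi_1,\ldots,\xi_d$ are independent and centred, then $\|\sum_k\xi_k\|_\omega\le9(\sum_k\|\xi_k\|_\omega^2)^{1/2}$.
\end{lemma}

\begin{proof}
By scaling, assume that $\xi_k=a_k\zeta_k$, where $a_k>0$, $\sum_ka_k^2=1$ and $\E\Psi(\zeta_k^2)\le1$. Fix $y>0$, and put $\ell:=\omega(y^2)$, $\lambda:=\ell/(2y)$, $b_k:=a_k^2\ell/8$ and $\tilde\xi_k:=\xi_k\wedge y$. Then $\E\tilde\xi_k\le0$, and
\[
e^{\lambda\tilde\xi_k}\le1+\lambda\tilde\xi_k+R_k,\qquad R_k:=b_k\frac{\ell\zeta_k^2}{y^2}\,e^{\lambda(|\xi_k|\wedge y)}.
\]
If $|\zeta_k|<y$, then $\ell\zeta_k^2/y^2\le\omega(\zeta_k^2)$ by concavity, and
\[
\lambda|\xi_k|\le\frac{\ell\zeta_k^2}{2y^2}+b_k\le\frac{\omega(\zeta_k^2)}2+b_k.
\]
If $|\zeta_k|\ge y$, then $\zeta_k^2/y^2\le\Psi(\zeta_k^2)/(e^\ell-1)$ by convexity, and $\lambda y=\ell/2$. Since $xe^{x/2}\le e^x-1$ for $x\ge0$, in both cases $R_k\le b_ke^{b_k}\Psi(\zeta_k^2)$. Hence $\E e^{\lambda\tilde\xi_k}\le e^{2b_k}$, and
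\[
\Pb\Bigl(\sum_k\tilde\xi_k>5y\Bigr)\le e^{\ell/4-5\ell/2}\le e^{-2\ell}.
\]
Applying the same argument to $(-\xi_k)$, we see that $\xi:=\sum_k\xi_k$ satisfies
\[
\Pb(|\xi|>5y)\le2\{1+\Psi(y^2)\}^{-2}+\sum_k\Pb(|\xi_k|>y).
\]
Integrating against $d\Psi(y^2)$ gives $\E\Psi(\xi^2/25)\le2+\sum_k\E\Psi(a_k^2\zeta_k^2)\le3$. Therefore $\E\Psi(\xi^2/81)\le1$.
\end{proof}

The last lemma turns a process with non-zero conditional means into a null process. Moving a mean by means of an atom is a standard device in lower bounds for heavy-tailed estimation \citep[e.g.][]{DLLO}. Here we apply it to each predictive distribution, after down-weighting.

\begin{lemma}\label{Lem:Temper}
Let $(X_1,\ldots,X_m)$ have law $Q$. Let $W_1,\ldots,W_m\ge0$ be random variables on the same space such that, for each $n\in[m]$ and each unit vector $u$,
\[
\E\bigl(e^{\omega(\ip u{X_n}^2)-W_n}\bigm|X_1,\ldots,X_{n-1}\bigr)\le1/4\quad\text{almost surely}.
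\]
Then there is a law $P$ with admissible successive conditional distributions for which $\KL(Q\|P)\le\sum_n\E W_n$.
\end{lemma}

\begin{proof}
Let $Q_n$ be the conditional law of $X_n$ given its predecessors. Put $w_n:=\E(e^{-W_n}\mid X_1,\ldots,X_n)$, and let $\nu_n$ be the measure with density $w_n$ with respect to $Q_n$. By Fatou's lemma along a countable dense set of directions, outside a $Q$-null set of histories we have
\[
\int e^{\omega(\ip ux^2)}\,d\nu_n(x)\le1/4\qquad\text{for all unit vectors }u.
\]
Thus $\nu_n$ has mass at most $1/4$. Also $\|\int x\,d\nu_n\|_2\le1/8$, since $2|y|\le e^{\omega(y^2)}$.

Complete $\nu_n$ to a probability measure $P_n$ by placing the remaining mass at the point that makes the mean zero. This point has norm at most $1/6$, so
\[
\int\Psi(\ip ux^2)\,dP_n(x)\le1/4+\Psi(1/36)<1,
\]
and $P_n$ is admissible. On the exceptional histories, let $P_n$ be the point mass at $0$. Let $P$ be the law with kernels $P_1,\ldots,P_m$. Since $dQ_n/dP_n\le1/w_n$ for $Q$-almost every history, the chain rule and Jensen's inequality give
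\[
\KL(Q\|P)\le\sum_n\E\log(1/w_n)\le\sum_n\E W_n.\qedhere
\]
\end{proof}

\end{document}
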